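\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Every positive choice rule is generated by reinforcement learning under sufficiently long finite memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the RL($k$) model of discrete choice, a subject scores each alternative by a prior plus the average response to it in the last $k$ periods, and selects by the logit rule. Neither the rewards nor the learning rule depend on the menu. We determine the range of this family of models, with $k$ unrestricted. Any family of positive choice probabilities on the menus of a finite set is exactly the family of long-run choice frequencies of RL($k$), for every sufficiently large $k$ and suitable simple lotteries. The priors can be equal, the response linear, and all lotteries can have mean zero.

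The lotteries can also be fixed in advance. Any finite list of bounded lotteries can be changed on events of arbitrarily small probability so that every positive choice rule is obtained by varying only the memory span and the increasing utility function, with priors equal to expected utilities. Thus, although one-period memory does restrict choice, the family as a whole implies nothing about choice probabilities except that they are positive.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A theory of probabilistic choice is understood once we know which choice probabilities it allows. For the ratio scale model the answer is the choice axiom of Luce (1959), by which the odds between two alternatives are the same in all menus. For random utility it is the system of inequalities of Block and Marschak (1960), shown to be sufficient by Falmagne (1978). Both answers made the theories refutable. The similarity effect of Debreu (1960) and Tversky (1972) contradicts the first, and the attraction effect of Huber, Payne and Puto (1982) contradicts both.

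Another line of work derives choice from learning. March (1996), Denrell and March (2001) and Denrell (2007) showed that a learner who avoids alternatives after poor outcomes acquires an attitude toward risk. Haupt and Narayanan (2022) established this for the $\eps$-greedy algorithm, and Xu and Yun (2019) computed limiting choice probabilities for a reward matching rule with fading memory. These works describe what is chosen from a given menu.

Perepelitsa (2019a,b) turned learning into a model of choice. In his RL($k$) model the subject remembers the last $k$ periods, and the probability of an alternative in a menu is the long-run frequency with which it is selected. For $k=1$ he found these probabilities explicitly, and showed that they violate Luce's axiom and generate intransitive preferences. He also argued that Luce's axiom returns as $k\to\infty$, and suggested that the model be tested experimentally. This raises the question that was answered for the classical theories: which choice probabilities does the model allow?

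There are reasons to expect a narrow answer. Each single selection follows the logit formula. The score of an alternative is computed from its own rewards, and their distribution is the same in every menu. The subject has no notion of similarity or dominance, and sees no forgone payoffs. One might suppose that the models with $k>1$ lie somewhere between the explicit case $k=1$ and the model of Luce.

We prove that, when the memory span is not bounded in advance, the model allows every family of positive choice probabilities. The probabilities can be prescribed separately on each menu of a finite set, and one subject facing one list of lotteries reproduces all of them exactly. In Theorem \ref{thm:1} the subject has linear response, no initial bias and any sufficiently long memory, and the lotteries are adapted to the rule and to the memory span. In Theorem \ref{thm:2} specially constructed lotteries and the initial bias are fixed once and for all, and only the utility function and the memory span vary. Both constructions use rare rewards with large responses.

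Results of this kind go back to McGarvey (1953) for majority voting, and to Sonnenschein (1973), Mantel (1974) and Debreu (1974) for excess demand. In discrete choice, McFadden and Train (2000) showed that mixtures of logit models approximate random utility models, but such mixtures remain within that class. Wang (2026) rationalizes arbitrary data by letting the assignment of menus depend on preferences. Closer to our setting, Ragain and Ugander (2016) and Valkanova (2024) obtain context effects from stationary distributions of Markov chains whose transition rates are primitives. Here the transitions are dictated by the learning rule, and no primitive depends on the menu. We know of no earlier result of this type for reinforcement learning.

The mechanism is as follows. The subject spends nearly all the time in a habit, remembering only one alternative. A rare loss breaks the habit and brings a second alternative into memory. The sizes of the losses are arranged so that several remembered alternatives are much easier to discredit together than any one of them is alone. As a result the whole menu is recalled before a new habit forms. A new habit starts with a rare gain that crowds the other alternatives out of memory. The chance of this is exponential in the total weight of the menu, and sums of such exponentials can fit arbitrary odds. The reduction to a chain on long-lived states is a standard idea, see Freidlin and Wentzell (1984) and Fudenberg and Imhof (2006), but we prove the required estimates directly.

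Section \ref{sec:model} describes the model, states the theorems and contrasts them with the case $k=1$. Section \ref{sec:shocks} constructs the rewards, and section \ref{sec:proofs} derives the theorems. The analysis of the learning process is in the appendix.

\section{The range of the RL($k$) choice model}
\label{sec:model}

\subsection{Response and memory}

Let $T=\{1,\dots,q\}$, $q\ge2$. A \emph{menu} is a subset of $T$ with at least two elements. A \emph{choice rule} $P$ assigns a probability distribution $P_S$ on $S$ to each menu $S$. It is \emph{positive} if $P_S(i)>0$ whenever $i\in S$.

The subject selects repeatedly from a fixed menu $S$. Selecting $i$ yields an independent draw from a lottery $R_i$, and the response to a draw $r$ is $u(r)$. We assume that the responses $u(R_i)$ are bounded. The \emph{memory} is the list of the last $k$ selections together with their rewards. If $i$ occurs in it $N_i$ times, with rewards $r_1,\dots,r_{N_i}$, the response strength of $i$ is
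\begin{equation}
\label{eq:U}
U_i=U_i^0+\frac1{N_i}\sum_{n=1}^{N_i}u(r_n),
\end{equation}
where $U^0_i$ is the prior. If $N_i=0$, then $U_i=U_i^0$. The next selection is $i$ with probability
\begin{equation}
\label{eq:logit}
\frac{e^{U_i/\beta}}{\sum_{j\in S}e^{U_j/\beta}},\qquad \beta>0.
\end{equation}
This is the learning process of Perepelitsa (2019b) with the logit scale. In the applications there, $U_i^0=\E[u(R_i)]$. Adding the same constant to all priors has no effect.

\subsection{Long-run frequencies}

The memory is a Markov chain. For $k\ge2$ the rewards must be kept in the state, since one reward enters \eqref{eq:U} in several consecutive periods.

\begin{lemma}
\label{lem:cont}
The frequency of $i\in S$ converges almost surely to a number $\bar P_S(i)>0$ that does not depend on the initial memory. For fixed $k$ and $\beta$, this number is continuous under changes of the priors and uniform perturbations of the random variables $u(R_j)$.
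\end{lemma}

\begin{proof}
The probabilities \eqref{eq:logit} have a positive lower bound, which is locally uniform in the parameters. So the $k$-step transition kernel dominates a positive multiple of the law of $k$ independent uniform selections with their rewards. By Doeblin's theorem, the kernel is a contraction in total variation and the chain is uniformly ergodic. The kernel depends continuously on the parameters in total variation, uniformly in the state. Hence so does its fixed point.
\end{proof}

We call $\bar P$ the choice rule of the RL($k$) model.

\subsection{Main results}

A lottery is \emph{simple} if it has finitely many payoffs.

\begin{theorem}
\label{thm:1}
Let $P$ be a positive choice rule on $T$, let $\beta>0$ and $u(s)=s$. There is $k_0$, depending only on $q$ and on the smallest of the numbers $P_S(i)$, with the following property. For every $k\ge k_0$ there are simple lotteries $R_1,\dots,R_q$ with $\E[R_i]=0$ such that the RL($k$) model with priors $U_i^0=0$ satisfies
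\[
\bar P_S(i)=P_S(i)\qquad\text{for every menu $S$ and every $i\in S$.}
\]
\end{theorem}

In an experiment the lotteries are known, and it is the subject's characteristics that are not. The second theorem addresses this situation. Call $b\in\mathbb R^q$ \emph{generic} if the numbers $e^{b_i/\beta}$ are algebraically independent over $\mathbb Q$. Almost every vector is generic.

\begin{theorem}
\label{thm:2}
Let $\beta>0$, $\eta>0$, let $b$ be generic, and let $Y_1,\dots,Y_q$ be bounded lotteries. There are bounded lotteries $R_1,\dots,R_q$, with $R_i$ within total variation distance $\eta$ of $Y_i$, for which the following holds. For every positive choice rule $P$ there are infinitely many $k$, and for each of them a continuous, strictly increasing function $u$, such that
\begin{itemize}
\item[(a)] $\E[u(R_i)]-b_i$ does not depend on $i$;
\item[(b)] the RL($k$) model with priors $U_i^0=\E[u(R_i)]$, or equivalently $U_i^0=b_i$, satisfies $\bar P=P$.
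\end{itemize}
\end{theorem}

\subsection{Consequences for preferences}

Every choice rule, positive or not, is a limit of RL($k$) rules. For instance, adding a third alternative can raise the frequency of the first from $1\%$ to $98\%$. So RL($k$) is not in general a random utility model.

Two deterministic notions of choice are derived from $\bar P$ by Perepelitsa (2019b). The trace relation sets $i\succ j$ if $\bar P_{\{i,j\}}(i)>1/2$, and the probability maximization principle picks the most frequent alternative of a menu. By Theorem \ref{thm:1}, for all $k$ above a bound depending only on $q$, every tournament on $T$ is a trace relation. For the same $k$, every function that picks one element from each menu is obtained by probability maximization.

The theorems do not conflict with the return of Luce's axiom as $k\to\infty$, which concerns fixed lotteries and a fixed $u$. They show that this convergence cannot be uniform in $u$, even for fixed lotteries.

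\subsection{One-period memory}

Some lower bound on $k$ is necessary in Theorem \ref{thm:1}.

\begin{lemma}
\label{lem:one}
Let $k=1$, with any priors and lotteries. Every menu $S$ with $n\ge3$ elements contains an alternative whose removal changes the odds between any two others by a factor of at most $(n-1)/(n-2)$, in either direction.
\end{lemma}

\begin{proof}
Put $v_i=e^{U_i^0/\beta}$ and $G_i(K)=\E[(K+v_ie^{u(R_i)/\beta})^{-1}]$. By the formula for $k=1$ in the appendix of Perepelitsa (2019b), $\bar P_S(i)$ is proportional to $v_i/G_i(\sum_{j\in S\setminus\{i\}}v_j)$. Remove an alternative $l$ with the smallest $v_l$. The argument of each remaining $G_i$ drops from $K+v_l$ to some $K\ge(n-2)v_l$, and
\[
1\le \frac{G_i(K)}{G_i(K+v_l)}\le\frac{K+v_l}{K}\le\frac{n-1}{n-2}.\qedhere
\]
\end{proof}

For example, the rule on three alternatives with equal odds in all pairs and probabilities $(9,3,1)/13$ in the triple is not an RL(1) rule. Our proof gives no explicit value of $k_0$. We also leave open whether, for $q\ge3$, a single $k$ suffices for all positive rules at once.

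\section{Lotteries with rare losses and gains}
\label{sec:shocks}

Dividing the responses and the priors by $\beta$, we assume from now on that $\beta=1$.

\subsection{Shocks}

Fix algebraically independent numbers $w_1,\dots,w_q\ge1$. For a menu $A$ and $i\in A$ put
\[
w(A)=\sum_{j\in A}w_j,\qquad Q=w(T),\qquad p_A(i)=\frac{w_i}{w(A)}\ge\frac1Q .
\]
The numbers $w(A)$ are distinct.

For a fixed $A$, the shares $p_A(i)$ add up to $1$. For a fixed $i$, no sum of shares $p_A(i)$, with repetitions allowed, equals $1$. Indeed, such an equality would be an identity of rational functions of $w$, and it fails at $w_i=0$. Only finitely many of these sums are below $2$. So we can fix $d\in(0,1/2)$ such that
\begin{equation}
\label{eq:gap}
\sum_{A\ni i}n_A\,p_A(i)\notin(1-2d,\,1+2d)\qquad\text{for all $i$ and all integers $n_A\ge0$.}
\end{equation}
Here and below, $A$ ranges over the menus of $T$.

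Take numbers $m_{i,A}>0$ and $g_{i,A}>0$, for $i\in A$, with $\sum_{A\ni i}g_{i,A}\le1$. For small $\eps>0$ and large $k$ put
\[
\Lambda=1/\eps,\qquad \gamma=\eps^{1+d/2},
\]
and let $L_{i,A}$ be the positive solution of
\begin{equation}
\label{eq:L}
Le^{L}=\frac{k}{w_i\,m_{i,A}}.
\end{equation}
The \emph{shock} $\xi_i$ of alternative $i$ has the distribution given in table \ref{tab:1}. It equals zero with the remaining probability, and in that case we say that there is no shock.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
kind & value & probability\\
\midrule
partial loss of type $A\ni i$ & $-(1+d)\,p_A(i)\,\Lambda k$ & $\eps^{p_A(i)}/k$\\
full loss & $-(1+d)^2\Lambda k$ & $\eps^{1+d}/k$\\
gain of type $A\ni i$ & $kL_{i,A}$ & $\gamma\, g_{i,A}/k$\\
exceptional & any bounded values & at most $k^{-2}$ in total\\
\bottomrule
\end{tabular}
\caption{Values of the shock $\xi_i$.}
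\label{tab:1}
\end{table}

The exceptional shocks will serve to adjust the means. The bound on their values may depend on all the parameters.

Let either $v_i=1$ for all $i$, or $v_i=w_i$ for all $i$. We consider priors and responses of the form
\begin{equation}
\label{eq:resp}
U_i^0=\log v_i,\qquad u(R_i)=\log k+\Lambda+\log\frac{w_i}{v_i}+\xi_i .
\end{equation}
Let $\Xi_i$ be the sum of the shocks of $i$ in the memory. Dividing all terms of \eqref{eq:logit} by $ke^{\Lambda}$, we see that $i$ is selected with probability proportional to its \emph{weight}
\begin{equation}
\label{eq:weight}
\begin{cases}
w_i\exp(\Xi_i/N_i),& N_i>0,\\
v_ie^{-\Lambda}/k,& N_i=0.
\end{cases}
\end{equation}

\subsection{Limiting choice probabilities}

Define
\begin{equation}
\label{eq:f}
f_S(i)=p_S(i)\sum_{A\ni i}g_{i,A}\,e^{-m_{i,A}w(S)},\qquad i\in S.
\end{equation}
The following lemma is the main step of the paper.

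\begin{lemma}
\label{lem:limit}
Fix $g$, and let $m$ range over a compact set of positive arrays. For the model \eqref{eq:resp}, every menu $S$ and every $i\in S$,
\[
\lim_{\eps\to0}\ \limsup_{k\to\infty}\ \sup\left|\bar P_S(i)-\frac{f_S(i)}{\sum_{j\in S}f_S(j)}\right|=0,
\]
where the supremum is over $m$ and over the exceptional shocks.
\end{lemma}

The proof is given in the appendix. It separates three time scales, which in units of $k$ periods are
\[
\eps^{-1}\ \ll\ \eps^{-1-d/2}\ \ll\ \eps^{-1-d}.
\]
The first bounds the time needed to recall the whole menu, once two alternatives are remembered. The second is the waiting time for a gain. The third is the lifetime of a habit, which is long because of \eqref{eq:gap}.

\subsection{Fitting the odds}

For $\delta\in(0,1]$ let $\mathcal C_\delta$ be the cube of arrays $t=(t_{i,A})_{i\in A}$ with $|t_{i,A}|\le1+\log(1/\delta)$. For $M>0$ and $t\in\mathcal C_\delta$ set
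\begin{equation}
\label{eq:gm}
g_{i,A}=\frac{e^{-Mw(A)^2}}{w_i},\qquad m_{i,A}=2M\bigl(2Q-w(A)\bigr)-\frac{t_{i,A}}{w(A)} .
\end{equation}
Note that $t$ affects the values of the gains, but not their probabilities.

\begin{lemma}
\label{lem:fit}
For every $\delta$ there are $M$, $\eps$ and $k_0$ such that the following holds for all $k\ge k_0$.
\begin{itemize}
\item[(a)] For all $t\in\mathcal C_\delta$, all exceptional shocks, all menus $S$ and $i,j\in S$,
\begin{equation}
\label{eq:odds}
\left|\log\frac{\bar P_S(i)}{\bar P_S(j)}-(t_{i,S}-t_{j,S})\right|\le\frac12 .
\end{equation}
\item[(b)] The gains $kL_{i,A}$ are distinct, and their order does not depend on $t$.
\end{itemize}
\end{lemma}

\begin{proof}
For large $M$ we have $m_{i,A}>0$ and $\sum_{A\ni i}g_{i,A}\le1$. The polynomials $w_i(2w(T)-w(A))$ are distinct, since the only square in such a polynomial is $w_i^2$, and the other terms then determine $A$. So their values are distinct. For large $M$ these values determine the order of the numbers $w_im_{i,A}$, and (b) follows from \eqref{eq:L}.

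Put $x=w(S)$. Completing the square in \eqref{eq:f} gives
\[
f_S(i)=\frac{e^{Mx^2-4MQx}}{x}\sum_{A\ni i}\exp\left(-M\bigl(x-w(A)\bigr)^2+\frac{t_{i,A}\,x}{w(A)}\right).
\]
The factor in front does not depend on $i$. As $M\to\infty$, the sum tends to $e^{t_{i,S}}$ uniformly on $\mathcal C_\delta$, because $w(A)\ne x$ for $A\ne S$. Fix $M$ so large that $\log(f_S(i)/f_S(j))$ is always within $1/4$ of $t_{i,S}-t_{j,S}$. The normalized values of $f_S$ are bounded away from zero on $\mathcal C_\delta$. Lemma \ref{lem:limit} therefore provides $\eps$ and $k_0$ for which (a) holds.
\end{proof}

A fixed point argument removes the remaining error.

\begin{lemma}
\label{lem:exact}
Let $\bar P$ be a positive choice rule depending continuously on $t\in\mathcal C_\delta$. Suppose that \eqref{eq:odds} holds with $1$ in place of $1/2$. Then every choice rule $P$ with all $P_S(i)\ge\delta$ equals $\bar P$ for some $t$.
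\end{lemma}

\begin{proof}
Pick an element $a(S)$ in each menu. Let $t_{i,S}=\log P_S(i)+z_{i,S}$, where $z_{a(S),S}=0$ and the other coordinates of $z$ range over $[-1,1]$. Put
\[
\Psi_{i,S}(z)=\log\frac{\bar P_S(i)}{\bar P_S(a(S))}-\log\frac{P_S(i)}{P_S(a(S))}.
\]
By assumption, $|z_{i,S}-\Psi_{i,S}(z)|\le1$. So the continuous map $z\mapsto z-\Psi(z)$ takes the cube of arrays $z$ into itself. By Brouwer's theorem it has a fixed point. At that point $\Psi=0$, that is, $\bar P=P$.
\end{proof}

\section{Realization of a given choice rule}
\label{sec:proofs}

\subsection{Lotteries with equal means}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Let $\delta$ be the smallest of the numbers $P_S(i)$. Take $v_i=1$, and take $M$, $\eps$ and $k\ge k_0$ from Lemma \ref{lem:fit}. Define $R_i$ by \eqref{eq:resp} with $u(s)=s$. Give $\xi_i$ a single exceptional value, of probability $k^{-2}$, chosen so that $\E[R_i]=0$.

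Each $R_i$ is simple. Its payoffs depend continuously on $t$, and their probabilities do not depend on $t$. By Lemma \ref{lem:cont}, $\bar P$ is continuous in $t$. Lemmas \ref{lem:fit} and \ref{lem:exact} give a value of $t$ with $\bar P=P$.
\end{proof}

\subsection{Lotteries fixed in advance}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Take $v_i=w_i=Ne^{b_i}$, where the integer $N$ is so large that all $w_i\ge1$. The priors $\log v_i$ are then equivalent to $b_i$. Let all $Y_i$ take values in $[-a_1,a_1]$, and let $a_n$ increase strictly to $a_1+1$.

We add rare prizes to the lotteries in stages. At stage $n$, apply Lemma \ref{lem:fit} with $\delta=1/n$, and choose $k_n\ge\max(k_0,n)$. Assign a prize to each distinct value of a loss or gain in table \ref{tab:1}, for $k=k_n$. Place the prizes for losses in $(-a_{n+1},-a_n)$ and those for gains in $(a_n,a_{n+1})$, in the order of the values. By Lemma \ref{lem:fit}(b) this order does not depend on $t$. Lottery $R_i$ pays the prizes of its own losses and gains with the probabilities in the table. Above these prizes choose further ones, $y_{n,1}<\dots<y_{n,q}<a_{n+1}$. The prize $y_{n,i}$ is paid by $R_i$ only, with probability $\pi_{n,i}>0$.

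The probabilities from the table add up to at most $C(q)/k_n$. So we can choose $k_1,\pi_{1,1},\dots,\pi_{1,q},k_2,\dots$ successively in such a way that:
\begin{itemize}
\item all assigned probabilities add up to less than $\min(\eta,1)$;
\item those assigned after the table of stage $n$ add up to at most $k_n^{-2}$;
\item those assigned after $\pi_{n,i}$ add up to at most $\pi_{n,i}/(4q)$.
\end{itemize}
With its remaining probability, $R_i$ is drawn from $Y_i$. These lotteries are bounded, are within $\eta$ of the $Y_i$, and do not depend on $P$.

Now let $P$ be positive, and take any $n$ with all $P_S(i)\ge1/n$. We use $k=k_n$ and the parameters of stage $n$. For $t\in\mathcal C_{1/n}$ let $u_t$ equal $\log k+\Lambda$ on $[-a_n,a_n]$, and $\log k+\Lambda+\xi$ at the stage $n$ prize of the shock $\xi$. Extend it linearly between these points and by constants beyond them. It is continuous and non-decreasing, and depends continuously on $t$ in the uniform norm.

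Next we adjust the means. Let $\phi_i$ be a continuous non-decreasing function that vanishes at all payoffs below $y_{n,i}$ and equals $1/\pi_{n,i}$ from $y_{n,i}$ on. Each entry of the matrix $B_{ji}=\E[\phi_i(R_j)]$ differs from that of the identity matrix by at most $1/(4q)$. Hence $B$ is invertible, and all entries of $B^{-1}(1,\dots,1)^{\top}$ are at least $2/3$. For $\theta\in[0,1]$ put
\[
u_{t,\theta}(s)=u_t(s)+\theta s+\sum_i\alpha_i\phi_i(s),\qquad
(B\alpha)_j=c_0+b_j-\E[u_t(R_j)+\theta R_j].
\]
Fix $c_0$ so large that all $\alpha_i\ge0$, for all $t$ and $\theta$. Then $\E[u_{t,\theta}(R_j)]=b_j+c_0$, which is (a). For $\theta>0$ the function $u_{t,\theta}$ is strictly increasing.

For $\theta=0$ the responses have the form \eqref{eq:resp}. Indeed, the payoffs of $Y_i$ and the prizes of earlier stages produce no shock, and the prizes assigned after the table of stage $n$ produce the exceptional shocks. So \eqref{eq:odds} holds at $\theta=0$. By Lemma \ref{lem:cont} and compactness of $\mathcal C_{1/n}$, there is $\theta>0$ for which it holds for all $t$ with $1$ in place of $1/2$. Lemma \ref{lem:exact} gives (b). This applies to all large $n$, and $k_n\to\infty$.
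\end{proof}

\section{Appendix}

Here we prove Lemma \ref{lem:limit}. The menu $S$ is fixed.

\subsection{Notation}

We write $o(1)$ for a quantity whose absolute value has $\lim_{\eps\to0}\limsup_{k\to\infty}$ equal to zero. This is uniform in $m$, in the exceptional shocks, and in the initial memories under consideration. Positive constants $c,C$ do not depend on any of these, nor on $\eps$ or $k$. Inequalities are asserted for small $\eps$, and for $k$ large depending on $\eps$. We omit integer parts from the lengths of time intervals.

By \eqref{eq:weight}, it is enough to record the selections and their shocks in the memory. An alternative is \emph{present} if $N_i>0$, and it is \emph{forgotten} when $N_i$ drops to zero. A memory is \emph{mixed} if at least two alternatives are present. It is \emph{calm} if it contains no shocks and every present alternative occurs among its last $k/2$ entries. The \emph{habit} $H_i$ is the memory consisting of $k$ selections of $i$ without shocks. A calm memory is either mixed or a habit.

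It is convenient to generate the times of shocks independently of the selections. Each period, independently, receives at most one \emph{mark}: a loss mark with probability $2^q\eps^{1/Q}/k$, a gain mark with probability $\gamma/k$, or an exceptional mark with probability $k^{-2}$. An unmarked period has no shock. In a marked period the selected alternative receives a shock of the indicated kind, or none, with conditional probabilities that reproduce table \ref{tab:1}. In particular, a gain mark gives the selected alternative $j$ a gain of type $A$ with probability $g_{j,A}$. Let $\rho$ be the time of the first gain mark.

We use two facts repeatedly.
\begin{itemize}
\item[(F1)] The $3k$ periods following a stopping time are unmarked with probability $1-o(1)$.
\item[(F2)] If the memory contains no gains and no exceptional shocks, the total weight is at most $Q$. A present alternative with no shock in the memory is then selected with probability at least $1/Q$.
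\end{itemize}

\subsection{Recalling the menu}

\begin{claim}
\label{cl:keep}
Starting from a calm memory, with probability $1-o(1)$ no alternative is forgotten before period $\rho$.
\end{claim}

\begin{proof}
Fix $\eps$, numbers $h,n>0$ and $\theta\in(0,1/4)$. Consider the first $hk$ periods. Let $t_j=0$ if $j$ is present initially, and otherwise let $t_j$ be the period of its first selection. We stop the process at $\rho$, or earlier if one of the following occurs: an exceptional mark, more than $n$ loss marks, or a mark in some interval $[t_j,t_j+\theta k]$. A period is marked with probability at most $1/k$, independently of the past and of the current selection. So the probability of an early stop has upper limit at most $h/n+q\theta$ as $k\to\infty$.

Divide the time after $t_j$ into blocks of length $\theta k$. Until the process is stopped, $j$ is present throughout its first block and has no shock. By (F2) and Hoeffding's inequality, it is selected there at least $x_1k$ times, where $x_1=\theta/(2Q)$, except with probability exponentially small in $k$.

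Suppose that $j$ is selected at least $x_rk$ times in block $r$. Then $N_j\ge x_rk$ throughout block $r+1$. Each loss has absolute value at most $3\Lambda k$, so the weight of $j$ in that block is at least $e^{-3n\Lambda/x_r}$. Again except with exponentially small probability, $j$ is selected there at least $x_{r+1}k$ times, where
\[
x_{r+1}=\frac{\theta}{2Q}\,e^{-3n\Lambda/x_r}.
\]
The numbers $x_r>0$ do not depend on $k$, and the number of blocks is bounded in $k$. Thus the probability that something is forgotten before $\rho$ has upper limit at most $e^{-\gamma h}+h/n+q\theta$, where the first term accounts for $\rho>hk$. Let $n\to\infty$ and $\theta\to0$, and then $h\to\infty$.
\end{proof}

\begin{claim}
\label{cl:recall}
Start from any mixed memory whose set $A$ of present alternatives is not all of $S$. With probability at least $c\eps$, this set changes within $3k$ periods.
\end{claim}

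\begin{proof}
Consider an auxiliary process that selects only from $A$, with weights $w_j\exp(\Xi_j/N_j)$, read as $w_j$ if $N_j=0$. Let $Z$ be its total weight. Until the present set changes, the true process can be realized as the auxiliary one, interrupted in each period with probability $Z'/(Z+Z')$. Here $Z'\ge e^{-\Lambda}/k$ is the total weight of $S\setminus A$, and an interruption brings in a new alternative.

Put $\ell=dk/(2Q(q+1))$. Let $E$ be the following event for the auxiliary process.
\begin{enumerate}
\item The first $2k$ periods are unmarked, and each $j\in A$ is selected at most $(1+d/2)p_A(j)k$ times in $(k,2k]$.
\item There follows one block of length $\ell$ for each $j\in A$, in a fixed order. The block of $j$ contains exactly one mark, which gives $j$ a partial loss of type $A$.
\item There follows a last block of length $\ell$, which is unmarked.
\end{enumerate}
In the absence of marks, the selections in $(k,2k]$ are independent with law $p_A$. So the first requirement has probability $1-o(1)$. Summing over the position of the mark and using (F2), we find that the block of $j$ is as required with conditional probability at least $\ell\,\eps^{p_A(j)}/(2Qk)$. Since $\sum_{j\in A}p_A(j)=1$, the event $E$ has probability at least $c\eps$.

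On $E$, throughout the last block all these losses are in the memory, and
\[
N_j\le(1+d/2)p_A(j)k+(q+1)\ell\le(1+d)p_A(j)k .
\]
Hence $\Xi_j/N_j\le-\Lambda$ for all $j\in A$, and $Z\le Qe^{-\Lambda}$. Each period of the last block is therefore interrupted with probability at least $1/(Qk+1)$. Given an auxiliary path in $E$, an interruption occurs with probability at least $c$. In that case the present set has changed by the end of the block, which is before time $3k$.
\end{proof}

\subsection{Formation of a habit}

\begin{claim}
\label{cl:gain}
Let the last entry of the memory be $j$ with a gain of type $A$. Let the other entries be independent with law $p_S$ and without shocks. After $k$ more periods the memory is $H_j$ with probability $e^{-m_{j,A}w(S)}+o(1)$. It is calm and mixed with probability $1-e^{-m_{j,A}w(S)}+o(1)$.
\end{claim}

\begin{proof}
Write $m=m_{j,A}$, $L=L_{j,A}$ and $K=w(S)-w_j$. By (F1) we may condition on the absence of marks in the $k$ new periods. The gain is in the memory at each of the $k$ new selections.

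Consider the selection made when $r$ old entries remain, $r=k,\dots,1$, and suppose that all new selections so far were $j$. Let $D_r$ be the number of entries other than $j$ among the last $r$ old ones. Let $K_r\le K$ be the total weight of $S\setminus\{j\}$. By \eqref{eq:L}, the odds against selecting $j$ are
\[
h_r=\frac{K_r}{w_j}\exp\left(-\frac{kL}{k-D_r}\right)=m\,\frac Lk\,K_r\exp\left(-\frac{LD_r}{k-D_r}\right).
\]
Given the old entries, the probability of ending in $H_j$ is $\prod_{r=1}^k(1+h_r)^{-1}$.

Realize the old entries, read backwards, as the beginning of one infinite sequence, the same for all $k$. Almost surely $K_r=K$ for all large $r$, and $D_r/r\to\kappa=K/w(S)$. As $k\to\infty$, we have $L\to\infty$ and $L/k\to0$. Regard $K_r\exp(-LD_r/(k-D_r))$ as a step function of $y=rL/k$. It converges pointwise on $y>0$ to $Ke^{-\kappa y}$. It is also bounded by a constant, depending on the sequence, times $e^{-\kappa y/2}$. By dominated convergence, almost surely
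\[
\sum_{r=1}^kh_r\to mK\int_0^\infty e^{-\kappa y}\,dy=m\,w(S),\qquad \sum_{r>k/2}h_r\to0,\qquad \max_rh_r\to0 .
\]
The same argument applies along any convergent sequence of values of $m$, so the limits are uniform on compact sets. Taking expectations gives the first assertion.

By the second limit, the probability that an alternative other than $j$ is selected in the first $k/2$ new periods tends to zero. In the last period $j$ is selected with probability at least $1-Qe^{-L}$, whatever happened before. So, up to probability $o(1)$, the final memory is calm and contains $j$. If it is not $H_j$, it is mixed.
\end{proof}

Let $\tau$ be the first time at which the memory is a habit.

\begin{claim}
\label{cl:form}
Starting from a calm mixed memory, the habit reached at time $\tau$ is $H_j$ with probability $f_S(j)/\sum_{l\in S}f_S(l)+o(1)$. Starting from any memory, $\E[\tau]\le Ck/\gamma$.
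\end{claim}

\begin{proof}
Start from a calm mixed memory. Let $\tau_0$ be the first time at which either something is forgotten or all of $S$ is present. Before $\tau_0$ every change enlarges the present set, so Claim \ref{cl:recall} gives $\E[\tau_0]\le Ck/\eps$. The time $\rho$ is geometric with mean $k\eps^{-1-d/2}$. Comparing both times with $k\eps^{-1-d/4}$, we get $\tau_0<\rho-2k$ with probability $1-o(1)$.

By Claim \ref{cl:keep}, with probability $1-o(1)$ all of $S$ is then present at all times in $[\rho-2k,\rho)$. Given $\rho$, each earlier period is marked with probability $o(1)/k$, so this interval is also unmarked with probability $1-o(1)$. On these events, each selection in $(\rho-k,\rho]$ is made from a memory that has no shocks and contains all of $S$.

From such a memory the selection has law $p_S$. We may therefore take in advance independent variables $J_n$ with law $p_S$, independent of the marks, and let the subject select $J_n$ in period $n$ whenever the memory is of this kind. Since $\rho$ is a function of the marks, $J_{\rho-k+1},\dots,J_\rho$ are independent with law $p_S$. With probability $1-o(1)$ they are the selections in the memory at time $\rho$, and only the last of them can carry a shock.

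Say that a \emph{round} ends at time $\rho+k$ if the mark at $\rho$ produces a gain, and at time $\rho$ if it does not. In the second case the memory is calm and mixed, up to probability $o(1)$. The mark gives $j$ a gain of type $A$ with probability $p_S(j)g_{j,A}+o(1)$, and then Claim \ref{cl:gain} applies. No habit is visited while the gain is in the memory. By \eqref{eq:f}, a round thus ends with a first visit to a habit, at $H_j$, with probability $f_S(j)+o(1)$. With probability $1-\sum_lf_S(l)+o(1)$ it visits no habit and ends in a calm mixed memory. Since $\sum_lf_S(l)\ge c$, summing over successive rounds gives the first assertion.

Now start from any memory. With probability $1-o(1)$ the first $2k$ periods are unmarked, and then there are no shocks in the memory from time $k$ to time $2k$. An alternative selected in $(k,3k/2]$ stays present until time $2k$. By (F2) it is selected again in $(3k/2,2k]$, except with probability at most $(1-1/Q)^{k/2}$. So the memory at time $2k$ is calm with probability $1-o(1)$. If it is not a habit, one round leads to a habit with probability at least $c$. The mean length of a round is at most $k/\gamma+k$. By Markov's inequality, $\tau\le Ck/\gamma$ with probability at least $c/2$, from every memory. Iterating this bound gives the second assertion.
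\end{proof}

\subsection{Lifetime of a habit}

Put $\lambda=k\eps^{-1-d}$.

\begin{claim}
\label{cl:life}
Start from $H_i$, and let $\sigma$ be the first period in which another alternative is selected. Then $\E[\sigma]=(1+o(1))\lambda$. With probability $1-o(1)$, after time $\sigma$ the process reaches a calm mixed memory before it reaches a habit.
\end{claim}

\begin{proof}
Draw the successive shocks of $i$ in advance, as an independent sequence. Before $\sigma$, its $n$th term is received in period $n$. Let $\zeta$ be the index of the first full loss. It is geometric with mean $\lambda$.

\emph{The habit lasts until $\zeta$.} Call $p_A(i)$ the size of a partial loss of type $A$. If $s$ is the total size of the partial losses in $2k$ consecutive terms, then
\[
\E[\eps^{-s}]\le(1+2^q/k)^{2k}\le C,\qquad\text{so}\qquad \Pr(s\ge1+2d)\le C\eps^{1+2d}.
\]
Fix $h\ge1$. Cover the first $h\lambda$ terms by at most $h\lambda/k+1$ stretches of length $2k$, so that any $k$ consecutive terms lie in one stretch. Except with probability $Ch\eps^d+h\lambda/k^2=o(1)$, none of the first $h\lambda$ terms is exceptional, and any $k$ consecutive ones have total size less than $1+2d$. By \eqref{eq:gap}, this total size is then at most $1-2d$.

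On this event, in every period up to $\min(\sigma,\zeta,h\lambda)$ the weight of $i$ is at least
\[
e^{-(1+d)(1-2d)\Lambda}\ge e^{-(1-d)\Lambda}.
\]
So another alternative is selected with probability at most $Qe^{-d\Lambda}/k$ per period. Since $\Lambda=1/\eps$, the sum of these probabilities over $h\lambda$ periods is $o(1)$. Thus $\Pr(\sigma\le\zeta)\le e^{-h}+o(1)$ for every $h$, that is, $\Pr(\sigma\le\zeta)=o(1)$. Given $\zeta$, the terms among the $k$ preceding it are all zero with probability $1-o(1)$. So with probability $1-o(1)$ the memory at time $\zeta$ consists of $k$ selections of $i$, and its only shock is a full loss in the last entry.

\emph{The full loss ends the habit.} Start from this memory. By (F1) we may assume that the next $k$ periods are unmarked. While $i$ alone is present, its weight is at most $Qe^{-(1+2d)\Lambda}$. The probability that $i$ is selected $k/2$ more times in a row is thus at most
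\begin{equation}
\label{eq:exit}
\left(1+\frac{e^{2d\Lambda}}{Qk}\right)^{-k/2}=o(1).
\end{equation}
By (F2), any other alternative selected in $(\zeta,\zeta+k/2]$ is selected again in $(\zeta+k/2,\zeta+k]$ with probability $1-o(1)$. During $(\zeta+k/2,\zeta+3k/4]$ we have $N_i\ge k/4$, so the weight of $i$ is at least $e^{-12\Lambda}$. This bound does not depend on $k$, so $i$ is selected in that interval with probability $1-o(1)$. At time $\zeta+k$ the loss has left the memory, which is therefore calm and mixed with probability $1-o(1)$. No habit is visited while the loss is in the memory. This proves the second assertion.

\emph{The mean.} We have shown that $\zeta<\sigma\le\zeta+k/2$ with probability $1-o(1)$. Since $k/\lambda=o(1)$, it remains to check that $\sigma/\lambda$ is uniformly integrable. Start from any memory in which only $i$ is present. With probability at least $\eps^{1+d}/2$, the next $3k$ terms of the sequence contain exactly one shock, a full loss in the middle third. By \eqref{eq:exit}, another alternative is then selected within $3k$ periods with probability at least $1/2$. Iterating gives $\Pr(\sigma>x\lambda)\le Ce^{-cx}$, as required.
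\end{proof}

\subsection{Proof of Lemma \ref{lem:limit}}

Divide the process into cycles. A cycle starts at a habit $H_i$, runs until another alternative is selected, and then continues until the next visit to a habit. The habits at which the cycles start form an irreducible Markov chain on $S$. By Claims \ref{cl:form} and \ref{cl:life}, each row of its transition matrix equals $f_S/\sum_lf_S(l)+o(1)$. Hence so does its invariant distribution $\nu$.

By the same claims, a cycle starting at $H_i$ consists of $\sigma-1$ selections of $i$, with mean $(1+o(1))\lambda$, followed by a part of mean length at most $Ck/\gamma=C\eps^{d/2}\lambda$. The law of large numbers for the cycles gives
\[
\bar P_S(i)=\frac{\sum_{j}\nu_j\,\E_{H_j}[\text{selections of $i$ in a cycle}]}{\sum_{j}\nu_j\,\E_{H_j}[\text{length of a cycle}]}
=\nu_i+o(1)=\frac{f_S(i)}{\sum_{l\in S}f_S(l)}+o(1).
\]
This is the assertion of the lemma. \qed

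\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Block, H. D., and Marschak, J. (1960). Random orderings and stochastic theories of responses. In \emph{Contributions to Probability and Statistics}. Stanford University Press.
\item Debreu, G. (1960). Review of R. D. Luce, Individual Choice Behavior. \emph{American Economic Review} 50.
\item Debreu, G. (1974). Excess demand functions. \emph{Journal of Mathematical Economics} 1.
\item Denrell, J. (2007). Adaptive learning and risk taking. \emph{Psychological Review} 114.
\item Denrell, J., and March, J. G. (2001). Adaptation as information restriction: the hot stove effect. \emph{Organization Science} 12.
\item Falmagne, J.-C. (1978). A representation theorem for finite random scale systems. \emph{Journal of Mathematical Psychology} 18.
\item Freidlin, M. I., and Wentzell, A. D. (1984). \emph{Random Perturbations of Dynamical Systems}. Springer.
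\item Fudenberg, D., and Imhof, L. A. (2006). Imitation processes with small mutations. \emph{Journal of Economic Theory} 131.
\item Haupt, A., and Narayanan, A. (2022). Risk preferences of learning algorithms. arXiv:2205.04619.
\item Huber, J., Payne, J. W., and Puto, C. (1982). Adding asymmetrically dominated alternatives: violations of regularity and the similarity hypothesis. \emph{Journal of Consumer Research} 9.
\item Luce, R. D. (1959). \emph{Individual Choice Behavior}. Wiley.
\item Mantel, R. (1974). On the characterization of aggregate excess demand. \emph{Journal of Economic Theory} 7.
\item March, J. G. (1996). Learning to be risk averse. \emph{Psychological Review} 103.
\item McFadden, D., and Train, K. (2000). Mixed MNL models for discrete response. \emph{Journal of Applied Econometrics} 15.
\item McGarvey, D. C. (1953). A theorem on the construction of voting paradoxes. \emph{Econometrica} 21.
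\item Perepelitsa, M. (2019a). RPS(1) preferences. arXiv:1901.04995.
\item Perepelitsa, M. (2019b). A model of discrete choice based on reinforcement learning under short-term memory. arXiv:1908.06133.
\item Ragain, S., and Ugander, J. (2016). Pairwise choice Markov chains. \emph{Advances in Neural Information Processing Systems} 29.
\item Sonnenschein, H. (1973). Do Walras' identity and continuity characterize the class of community excess demand functions? \emph{Journal of Economic Theory} 6.
\item Tversky, A. (1972). Elimination by aspects: a theory of choice. \emph{Psychological Review} 79.
\item Valkanova, K. (2024). Markov stochastic choice. arXiv:2410.22001.
\item Wang, K. (2026). Random utility model with endogenously assigned menus. arXiv:2607.08218.
\item Xu, K., and Yun, S.-Y. (2019). Reinforcement with fading memories. arXiv:1907.12227.
\end{list}

\end{document}
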